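# Incomplete Multi-view Clustering with Conditionally Independent Views under Arbitrary Missing Patterns: Theorem and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe incomplete multi-view clustering asks that incomplete samples do no harm. This leaves open what they are worth, and what can be learned when no sample is complete. We answer both questions for the true clustering error. We assume equally likely clusters, views that are independent given the cluster, and missingness that is independent of the data. With $m$ views and $n$ samples, view $p$ uses a finite class of log-size at most $d_p$, where $d_p\ge4m\log(mn)$.

Every missing pattern has a *core*, found by repeatedly deleting views that share too little data with the remaining ones. The core gives view $p$ an explicit effective number of labels $N_p$. For two clusters and views of arbitrary unknown quality, one algorithm attains excess error $O(\sqrt{d_p/N_p})$ on all views at once, with universal constants. For $K$ clusters, it attains five times the best error in the class plus $O_K(d_p/N_p)$ on every view whose best error is below a constant depending on $K$. We prove lower bounds for parity classes, when no view is more than 75% accurate in the first setting and for noiseless views in the second. They match for every pattern, up to constant factors in error and sample size, even given unlimited single-view data. The algorithm takes exponential time.

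## 1. Introduction

In multi-view data, each object is described by several sources, and in practice some descriptions are absent. Incomplete multi-view clustering (IMVC) groups the objects without labels from whatever is observed. Many methods fill in the absent views and train on the result (Lin et al., 2021). Tang & Liu (2022) pointed out that this can be worse than discarding the incomplete samples. They introduced *safe* IMVC, which compares a surrogate clustering risk with that of a model trained on the complete samples alone. They left for future work the case in which every sample lacks some view.

In that case there is no baseline to compare with, and two more basic questions appear: (i) which missing patterns allow a given view to be clustered at all? and (ii) how many labeled examples is a given incomplete dataset worth? Missing rates cannot answer them. A view may be observed very often, but only next to a view that cannot be learned. Conversely, many views may be learnable together although no small group of them is.

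We show that, for conditionally independent views, one combinatorial object answers both questions in the minimax sense. Give each view $q$ a quality $\rho_q\in[0,1]$. A set $T$ of views that have already been learned supplies view $p$ with

$$N_p(T)=\sum_{i:\ p\text{ is observed in sample }i}\min\Big\{1,\sum_{q\in T\setminus\{p\}\text{ observed in sample }i}\rho_q^2\Big\}$$

effective labels. View $p$ needs about $d_p/\rho_p^2$ labels before it can teach other views. Delete any view that falls short, and repeat. What survives is the core.

Under the assumptions listed in the abstract, each view can be learned at the supervised rate with $N_p(\mathrm{core})$ labels, although no view is known at the start. For parity classes no learner does better, whatever it imputes. The constants do not depend on the number of views, the pattern, the qualities, or the ratios between the $d_p$. The algorithm knows neither the qualities nor the core. Since more data can only enlarge the core, its guarantee is never worse than the guarantee from the complete samples alone.

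The main obstacle is that the natural method, maximizing agreement jointly over all views, fails. A large model can memorize the few samples that it shares with a small one. Learning the views one at a time avoids this, but fresh data for each view would cost a factor $m$. We give a rule for deciding when a sample may first be read, under which three folds of data suffice for any number of views.

## 2. Related Work

This section discusses the three lines of work closest to ours.

**Incomplete multi-view clustering and safeness.** Safeness was studied in semi-supervised learning by Li & Zhou (2015) and Guo et al. (2020), and brought to IMVC by Tang & Liu (2022). Liu et al. (2026) argue that missing rates do not describe the difficulty of IMVC, and bound the training signal of certain losses by the proportion of complete samples. Amini et al. (2009) treat partially observed views with labels. Nakada et al. (2023) analyze unpaired data in a linear two-view model. Our results differ in that they concern the true clustering error, cover every pattern, and include lower bounds for all learners.

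**Learning from conditionally independent views.** The model is that of co-training (Blum & Mitchell, 1998). Dasgupta et al. (2001) bound error by disagreement, and Balcan & Blum (2010) give uniform convergence bounds for two fully observed views. We use their principle that agreement reveals accuracy. Allman et al. (2009) and Anandkumar et al. (2012) identify latent classes from three jointly observed views. Crowdsourcing (Dawid & Skene, 1979; Karger et al., 2014; Ma et al., 2018) allows sparse patterns, and sums of squared qualities are familiar there. In that setting each source already outputs a label. Here each view must be learned before it can vote, and this is what produces a core. To our knowledge, no earlier work gives matching per-view bounds for general classes and patterns.

**Cores.** Cores and their computation by deletion come from network analysis (Seidman, 1983; Batagelj & Zaveršnik, 2011). They also appear in random linear equations (Mézard et al., 2003) and matrix completion (Király et al., 2015). Our lower bound combines this deletion idea with a second-moment form of soft covering (Wyner, 1975) and Assouad's method (see Tsybakov, 2009).

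## 3. Methodology

We begin with the model and the core, then describe the algorithm, and finally state the bounds.

### 3.1. Notation and Definition

There are $m\ge2$ views, $n\ge2$ samples and $K\ge2$ clusters. Sample $i$ shows the views in a set $S_i\subseteq[m]$. The *pattern* $(S_1,\dots,S_n)$ is arbitrary and fixed. A random pattern that is independent of the data is covered by conditioning.

The hidden clusters $Y_1,\dots,Y_n$ are independent and uniform on $[K]$. Given them, the entries $X_i^p$, $p\in S_i$, are independent, and the law of $X_i^p$ depends only on $p$ and $Y_i$. These laws are otherwise arbitrary.

A *head* for view $p$ maps its entries to $[K]$. Each view has a finite class $\mathcal H_p$ of heads, such as a network with finite-precision weights. Define

$$\operatorname{err}_p(h)=\min_\pi\Pr[\pi(h(X^p))\ne Y],\qquad \operatorname{opt}_p=\min_{h\in\mathcal H_p}\operatorname{err}_p(h),$$

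where $\pi$ ranges over permutations of $[K]$, which we call *renamings*. Each view has its own renaming. This is unavoidable for general patterns, since two groups of views may share no sample. We fix numbers $d_p$ with

$$d_p\ge\log|\mathcal H_p|,\qquad d_p\ge L:=4m\log(mn).\tag{1}$$

We consider two settings, each with its own *quality* $\rho_p$.

- **Setting A (two clusters, any noise level).** Here $K=2$ and $\rho_p=1-2\operatorname{opt}_p$.
- **Setting B (any number of clusters).** Here $\rho_p=1$ if $\operatorname{opt}_p\le\eta_K:=10^{-5}K^{-4}$, and $\rho_p=0$ otherwise.

**Definition 3.1 (Effective labels and core).** For $T\subseteq[m]$, let

$$N_p(T)=\sum_{i:\,p\in S_i}\min\Big\{1,\sum_{q\in(S_i\cap T)\setminus\{p\}}\rho_q^2\Big\}.$$

For $\lambda>0$, the *$\lambda$-core* $T_\lambda$ is the largest set $T$ such that $\rho_p^2N_p(T)\ge\lambda d_p$ for all $p\in T$.

Since $N_p(T)$ increases with $T$, the sets with this property are closed under union. So $T_\lambda$ is well defined, though possibly empty. It is obtained from $[m]$ by deleting violating views one at a time, in any order. We use the convention $d_p/0=\infty$.

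### 3.2. Clustering by Sequential Freezing

To see why joint training fails, take three noiseless views and two clusters. Let $\mathcal H_1$ contain the true head and a balanced useless head. Views 1 and 2 share $k$ samples. Let $\mathcal H_2$ contain every modification of the true head on at most $k$ points of a large uniform domain. Views 2 and 3 share enough samples to be learned. For large $k$, all three views are in the core. Yet view 2 can copy the useless head on those $k$ samples, so some tuple with perfect empirical agreement is at chance on view 1.

Our algorithm therefore *freezes* one view at a time. A frozen head is evaluated only on samples that were still unread when it was frozen.

**Preparation.** Assign the samples independently and uniformly to folds $0,\dots,4$. Close each class under renaming.

In Setting A, write the clusters as $\pm1$. Let $\bar h$ be the mean of $h$ on the fold-0 entries of its view (zero if there are none), and let $u_h=h-\bar h$. The agreement of two heads on sample $i$ is $\kappa_i(h_p,h_q)=u_{h_p}(X_i^p)\,u_{h_q}(X_i^q)$.

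In Setting B, discard every head that gives some cluster less than a fraction $3/(4K)$ of the fold-0 entries, unless this empties the class. The agreement is $\kappa_i(h_p,h_q)=\mathbf 1\{h_p(X_i^p)=h_q(X_i^q)\}$.

**Plans.** A *plan* consists of weights $\theta_1,\dots,\theta_m$, an ordering of $T=\{p:\theta_p>0\}$, and a renaming for each view of $T$. The weights lie in $\{0\}\cup\{2^{-j}:0\le j\le\log_2n\}$ in Setting A, and in $\{0,1\}$ in Setting B. There are at most $e^{O_K(L)}$ plans. For a set $U$ of views, write

$$a(U)=\sum_{q\in U}\theta_q^2,\qquad R_i=\max\{1,a(S_i\cap T)\}.$$

A plan is run in $|T|$ stages. At each stage, $T$ is divided into the frozen views $B$ and the unfrozen views $A$.

**Opening rule.** If $S_i\cap A$ is nonempty, let $q^\circ$ be its view of largest weight, with ties broken by index. Call sample $i$ *tipped* if

$$a(S_i\cap B)>a\big((S_i\cap A)\setminus\{q^\circ\}\big).$$

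The *pivot* of the sample is the view $q^\circ$ at the first stage at which it is tipped. A sample is not read until it opens, and then it stays open:

- a sample in fold 1 opens at the first stage;
- a sample in fold 2 opens at the first stage at which it is tipped;
- a sample in fold 3 opens at the first stage at which its pivot is frozen.

The views of $S_i$ that are frozen when it opens are its *teachers*. Let $U_i$ consist of its teachers together with $S_i\cap A$.

**One stage.** Hold each frozen view $q$ at its head $g_q$, and maximize

$$F(h_A)=\sum_{i\text{ open}}\ \sum_{\substack{\{p,q\}\subseteq U_i,\ p\ne q\\ \{p,q\}\cap A\ne\emptyset}}\frac{\theta_p\theta_q}{R_i}\,\kappa_i(h_p,h_q)\tag{2}$$

over $h_A=(h_p)_{p\in A}$, breaking ties by a fixed rule. Freeze the next view in the ordering at its maximizing head, renamed as the plan prescribes. The computation in a stage depends only on $\theta$ and on the choices made in earlier stages.

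**Final selection.** Each plan yields heads $(g_q)_{q\in T}$. For a target view $p$, let $I$ be the set of fold-4 samples that contain $p$ and another view of $T$. In Setting A, the score of the plan and a head $h\in\mathcal H_p$ is

$$\frac1{\|b\|_2}\sum_{i\in I}b_iu_h(X_i^p),\qquad b_i=\frac1{R_i}\sum_{q\in(S_i\cap T)\setminus\{p\}}\theta_qu_{g_q}(X_i^q),\tag{3}$$

and it is zero if $b=0$. In Setting B, let $\ell_i=g_q(X_i^q)$ for the smallest $q\in(S_i\cap T)\setminus\{p\}$. With $\tau=1/(20K^2)$, the score is

$$\sum_{i\in I}\big(\mathbf 1\{h(X_i^p)=\ell_i\}-1+4\tau\big).\tag{4}$$

**Algorithm 1** Clustering by Sequential Freezing

> **Input:** the observed entries and the classes $\mathcal H_1,\dots,\mathcal H_m$.
> **Output:** heads $\hat h_1,\dots,\hat h_m$.
>
> 1. Draw the folds and prepare the classes on fold 0.
> 2. For every plan, start with $A=T$. Until $A$ is empty, apply the opening rule, maximize Eq. (2), and freeze the next view.
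> 3. For every view $p$, maximize Eq. (3) or Eq. (4) jointly over plans and heads. Return the maximizing head as $\hat h_p$.

### 3.3. Theoretical Analysis

All statements assume the model of Section 3.1 and Eq. (1). The proofs of the theorems are in Appendix A. The first result allows every view to be arbitrarily weak.

**Theorem 3.2.** *There is a universal constant $C$ such that, in Setting A, with probability at least $1-1/n$, Algorithm 1 satisfies*

$$\operatorname{err}_p(\hat h_p)\le\operatorname{opt}_p+C\min\Big\{\rho_p,\sqrt{\frac{d_p}{N_p(T_C)}}\Big\}\qquad\text{for all }p.$$

The second allows any number of clusters. The learner is not told which views are accurate, and the other views may be useless or may confuse some of the clusters.

**Theorem 3.3.** *There is a constant $C$, depending only on $K$, such that, in Setting B, with probability at least $1-1/n$, Algorithm 1 satisfies*

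$$\operatorname{err}_p(\hat h_p)\le5\operatorname{opt}_p+C\min\Big\{1,\frac{d_p}{N_p(T_C)}\Big\}\qquad\text{for all }p\text{ with }\operatorname{opt}_p\le\eta_K.$$

These are the agnostic and realizable supervised rates with $N_p(T_C)$ labels. Since $N_p\le n$, both bounds also hold in expectation, with a larger leading constant.

For the converse, let $J_q=\lfloor d_q/\log2\rfloor$. The *parity class* of view $q$ consists of the heads

$$h_\sigma(v,t)=t+\langle\sigma,v\rangle\bmod K,\qquad(v,t)\in\mathbb Z_K^{J_q}\times\mathbb Z_K,\quad\sigma\in\{0,1\}^{J_q}.$$

Its log-size is at most $d_q$.

**Theorem 3.4.** *There is $c>0$, depending only on $K$, with the following property. Fix any pattern, any $d_1,\dots,d_m\ge L$, and the parity classes. Fix a view $p$ and any learner. The learner may know the qualities and the marginal law of each view, and may output any function.*

*(A) In Setting A, for every $\rho\in[0,1/2]^m$ there is a distribution with these qualities for which*

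$$\mathbb E\operatorname{err}_p(\hat h_p)\ge\operatorname{opt}_p+c\min\Big\{\rho_p,\sqrt{\frac{d_p}{N_p(T_c)}}\Big\}.$$

*(B) In Setting B, for every $\rho\in\{0,1\}^m$ with $\rho_p=1$ there is a distribution with these qualities, and with $\operatorname{opt}_q=0$ whenever $\rho_q=1$, for which*

$$\mathbb E\operatorname{err}_p(\hat h_p)\ge c\min\Big\{1,\frac{d_p}{N_p(T_c)}\Big\}.$$

The upper bounds use $T_C$ and the lower bounds use $T_c$. Taking $r$ samples for each $S_i$ multiplies every $N_p(T)$ by $r$, and multiplies $L$ by at most $1+\log r$. For a large constant $r$, the new $C$-core therefore contains the old $c$-core. Thus, in the ranges of Theorem 3.4, the minimax error is determined for every pattern up to constant factors in error and sample size.

Knowing the marginals is at least as useful as having unlimited single-view samples. The lower bound also covers every imputation method, since imputed views are computed from the data. It is a worst case over classes of the given size, and special classes can be easier, as in bipartite block models (Florescu & Perkins, 2016).

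Some lower bound on $d_p$ in terms of $m$ is necessary. Suppose view $p$ shares one sample with each of many mutually disconnected groups of views. The cluster names can be permuted independently in each group, so these samples teach view $p$ nothing, however large $N_p$ is.

Safeness now follows from monotonicity.

**Corollary 3.5.** *For fixed $n$ and $d_1,\dots,d_m$, the bounds of Theorems 3.2 and 3.3 do not increase when any of the sets $S_i$ is enlarged. In particular, they are no larger than the bounds obtained by emptying every incomplete sample.*

*Proof.* Enlarging $S_i$ does not decrease any $N_p(T)$. Hence it shrinks neither $T_C$ nor $N_p(T_C)$. ∎

Theorem 3.4 also applies to the pattern with the incomplete samples emptied. So, in its ranges and up to the same constants, no learner restricted to complete samples has a better worst-case error than Algorithm 1. This compares worst-case guarantees. It does not say that Algorithm 1 beats a given baseline on every distribution.

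## 4. Examples

The results are statistical and we report no experiments. Instead, we evaluate the core on four families of patterns. Statements of impossibility refer to Theorem 3.4.

**Two views.** With $n_c$ complete samples, the $\lambda$-core is nonempty exactly when $\rho_1^2\rho_2^2n_c\ge\lambda\max\{d_1,d_2\}$. Incomplete samples do not appear in this condition. Any gain from them beyond constant factors must come from additional structure in the classes or the distribution.

**No complete sample.** Let all views have size $d$ and quality $\rho$. Let each sample show $r\ge2$ views, with all views equally frequent. The core changes from empty to full when the number of entries per view reaches the order of

$$\frac{d}{\rho^2\min\{1,(r-1)\rho^2\}}.$$

Per observed entry, samples with $1+1/\rho^2$ views are already as useful as complete ones. For accurate views, pairs suffice.

**Collective learning.** Let all views be noiseless and of size $d$. Let each pair of views share about $Cd/(m-1)$ two-view samples. Then every view is in the core. But a group containing less than a small constant fraction of the views has an empty $c$-core on its own samples. One cannot first learn a pair of views and then propagate its labels.

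**Distant effects.** Let all views be noiseless, with $d_{j+1}>(2C/c)d_j$. For $j\le m-2$, let views $j$ and $j+1$ share $\lceil Cd_j\rceil$ samples, and let the last two views share $\lceil Cd_m\rceil$. Every view is in the $C$-core. If the last group of samples is removed, the views are deleted in the order $m,m-1,\dots,1$, and the $c$-core is empty. View 1 becomes unlearnable although nothing near it has changed.

## 5. Conclusion

For conditionally independent views, equally likely clusters and finite classes satisfying Eq. (1), the core of the missing pattern measures how many labels an incomplete dataset is worth in the worst case. This holds for two clusters with noisy views, and for any number of clusters with accurate views. Complete samples play no special role, and further observations never weaken the guarantee. It remains open to treat dependent views, to use weak views when $K>2$, and to obtain the same guarantees efficiently for tractable classes.

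## A. Proofs

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $K$. We use the inequalities of Hoeffding, Bernstein, Chernoff and Pinsker. We also use the Hanson–Wright inequality (Rudelson & Vershynin, 2013, Theorem 1.1): if $\xi$ has independent centered coordinates bounded by 4 and $G$ is a fixed matrix, then for every $x>0$, with probability at least $1-2e^{-x}$,

$$|\xi^\top G\xi-\mathbb E\,\xi^\top G\xi|=O\big(\|G\|_F\sqrt x+\|G\|_{\rm op}\,x\big).$$

### A.1. Lemmas for Theorems 3.2 and 3.3

Let $\lambda$ be a sufficiently large constant depending only on $K$, and put $\varepsilon=\lambda^{-1/2}$. Write $T=T_\lambda$ and $N_p=N_p(T)$. It suffices to prove the bounds with this $N_p$, because $N_p(T_C)\le N_p$ for $C\ge\lambda$.

If $p\notin T$, then $\rho_p^2N_p<\lambda d_p$, since otherwise $p$ could be added to $T$. The claimed bound then holds for every head: the excess error is at most $\rho_p/2$ in Setting A, and the error is at most 1 in Setting B. So we only consider $p\in T$. For these views, $N_p\ge\lambda L$ and $\rho_p^2\ge\lambda/n$.

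Throughout this subsection we use the *true weights*. For $p\in T$, $\theta_p$ is the smallest number $2^{-j}$ that is at least $\rho_p$. For $p\notin T$, $\theta_p=0$. For $p\in S_i\cap T$, let $w_{ip}$ be the term of sample $i$ in $N_p$, and let $o_{ip}=a((S_i\cap T)\setminus\{p\})$. We have $w_{ip}\le\min\{1,o_{ip}\}\le4w_{ip}$ and $\max\{1,o_{ip}\}\le R_i\le1+o_{ip}$. Therefore

$$\frac{w_{ip}}2\le\frac{o_{ip}}{R_i}\le4w_{ip}.\tag{5}$$

**Lemma A.1.** *Fix an ordering, a stage, a sample $i$ and a view $p\in S_i\cap A$. There is a fold in $\{1,2,3\}$ such that, if sample $i$ is in that fold, then it is open and $a(U_i\setminus\{p\})\ge o_{ip}/2$.*

*Proof.* Put $f=a(S_i\cap B)$ and $s=a((S_i\cap A)\setminus\{p\})$, so that $o_{ip}=f+s$. If the sample has not been tipped up to and including this stage, then $f\le s$, and fold 1 works.

Otherwise, let $f_0$ be the value of $a(S_i\cap B)$ when the sample was first tipped. Apart from the pivot, the views of $S_i$ that were unfrozen at that time contribute less than $f_0$ in total.

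If the pivot is still unfrozen, then $f\le2f_0$. In fold 2 the teachers contribute $f_0\ge f/2$. If the pivot is frozen, then in fold 3 the teachers contribute some $f_1\ge f_0$ and include the pivot. Hence $f\le f_1+f_0\le2f_1$. In both cases $a(U_i\setminus\{p\})\ge f/2+s$. ∎

For a stage, let $W$ be the sum of $\theta_p^2\theta_q^2/R_i$ over the terms of Eq. (2). Let $D_{p,y}$ be the part of this sum from terms that involve $p$ and have $Y_i=y$. Let $V=\sum_{p\in A}\theta_p^2N_p$. Finally, let $n_p\ge N_p$ be the number of samples containing $p$.

**Lemma A.2.** *With probability at least $1-1/(4n)$, the following hold for all $p\in T$.*

1. *For every head of view $p$ and every cluster, the fold-0 frequency is within $O(\sqrt{d_p/n_p})=O(\varepsilon\rho_p)$ of its probability.*
2. *The sum of $w_{ip}$ over the fold-4 samples containing $p$ is at least $N_p/10$.*
3. *For every ordering, every stage with $p\in A$, and every $y$, we have $D_{p,y}\ge\theta_p^2N_p/(40K)$.*

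*Proof.* By the Chernoff bound, part 2 holds and fold 0 contains at least $n_p/10$ entries of view $p$, except with probability $2e^{-N_p/40}$. Hoeffding's inequality and a union bound over the $e^{O(d_p)}$ heads then give part 1, except with probability $e^{-2L}$.

For part 3, fix the ordering, the stage, $p$ and $y$. Independently for each $i$, with probability $1/(5K)$, sample $i$ has $Y_i=y$ and lies in the fold given by Lemma A.1. In that case it contributes at least $\theta_p^2w_{ip}/4$ to $D_{p,y}$, by Eq. (5). The $w_{ip}$ of these samples sum to at least $N_p/(10K)$, except with probability $e^{-N_p/(40K)}$. There are at most $m!\,m^2K$ choices and $N_p\ge\lambda L$, so a union bound finishes the proof. ∎

On this event, Eq. (5), part 3 and the definition of the core give, at every stage,

$$\frac V{80}\le W\le4V,\qquad\sum_{p\in A}d_p\le\varepsilon^2V.\tag{6}$$

**Lemma A.3.** *Fix the terms of Eq. (2). Let $z_{ip}$ be independent variables with $|z_{ip}|\le2$ and $|\mathbb Ez_{ip}|\le2\theta_p$. Let $F$ be the sum of $\theta_p\theta_qz_{ip}z_{iq}/R_i$ over these terms. Then, with probability at least $1-4e^{-x}$,*

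$$|F-\mathbb EF|=O(\sqrt{Wx}+x).$$

*Proof.* Write $F=\frac12z^\top Gz$, where $G$ is symmetric, has zero diagonal, and has one block per sample. With $z=\mu+\xi$ and $\mu=\mathbb Ez$,

$$F-\mathbb EF=\tfrac12\xi^\top G\xi+(G\mu)^\top\xi.$$

Block $i$ is nonnegative and entrywise at most $(\theta_p\theta_q/R_i)_{p,q\in S_i\cap T}$, so $\|G\|_{\rm op}\le1$. Since $R_i\ge1$, we also have $\|G\|_F^2\le2W$.

Let $s_{ip}\le1$ be the sum of $\theta_q^2/R_i$ over the views $q$ paired with $p$ in sample $i$. Then $|(G\mu)_{ip}|\le2\theta_ps_{ip}$, so $\|G\mu\|_2^2\le4\sum_{i,p}\theta_p^2s_{ip}=8W$. Apply the Hanson–Wright inequality to the first term and Hoeffding's inequality to the second. ∎

For a head $h$ of view $p$, let $M_h(y,k)=\Pr[h(X^p)=k\mid Y=y]$, and write $M_h(y)$ for row $y$ of this matrix. In Setting A, also let $r(h)=\mathbb E[h(X^p)Y]$. Then $\operatorname{err}_p(h)=(1-|r(h)|)/2$ and $\mathbb E[h\mid Y]=\mathbb Eh+r(h)Y$.

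Call $h$ *good* if $r(h)\ge\rho_p/2$ in Setting A, or if $M_h(y,y)\ge1-\tau$ for all $y$ in Setting B. Let $h_p^*$ be an optimal head, renamed so that $\Pr[h_p^*\ne Y]=\operatorname{opt}_p$.

In Setting B, part 1 of Lemma A.2 shows that $h_p^*$ is retained, and that every retained head of a view in $T$ gives each cluster probability at least $1/(2K)$. Such a head has the following property.

> **(P)** If every row of $M_h$ has an entry of size at least $1-1/(4K)$, then these entries lie in distinct columns.

Indeed, a column containing none of them would be a cluster of probability at most $1/(4K)$.

**Lemma A.4.** *With probability at least $1-3/(4n)$, the event of Lemma A.2 holds and some plan with the true weights returns a good head for every view in $T$. This plan can be chosen without looking at the entries or labels in fold 4.*

*Proof.* Condition on the folds, on the data in fold 0, and on the labels in folds 1–3. Assume the event of Lemma A.2, which these determine.

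*Step 1: a guided run.* For the analysis, run the stages with a guide who knows the distribution. After each maximization, the guide freezes the first view of $A$ whose head is good after some renaming, and uses that renaming. If there is no such view, the run fails. A stage depends only on earlier choices, so a guided run that never fails is the run of a plan. It remains to bound the probability of failure.

*Step 2: separating the teachers from the data.* When sample $i$ opens, none of its entries has been read. Given the past, its teachers' outputs $g_q(X_i^q)$ are therefore independent, with laws $M_{g_q}(Y_i)$, and are independent of its other entries. The teachers' entries are never used in any other way.

Round every row of $M_{g_q}$ to a probability vector whose entries are multiples of $1/(4Kmn^2)$. This can be done within total variation distance $1/(4mn^2)$. Define a *simulated run* in which each teacher output is drawn from the rounded row, using an auxiliary uniform variable attached to $(i,q)$. These variables are independent of each other and of all entries. There are at most $mn$ teacher outputs, so the real and simulated runs can be coupled to coincide except with probability $1/(4n)$. We analyze the simulated run.

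Fix the ordered list of frozen views, which determines the terms of Eq. (2). The objective depends on a frozen head only through its rounded matrix and, in Setting A, through $\bar g_q$, which takes at most $n+1$ values. Altogether there are $e^{O(L)}$ such descriptions, however large the frozen classes are. There are also $\exp(O(\sum_{p\in A}d_p))$ choices of $h_A$.

For a fixed description and a fixed $h_A$, Lemma A.3 applies. In Setting A, take $z_{ip}$ to be the centered output. By part 1 of Lemma A.2, and since $\theta_p\ge\sqrt{\lambda/n}$ makes the rounding negligible,

$$\mathbb Ez_{ip}=r(h_p)Y_i+O(\varepsilon\theta_p),\tag{7}$$

where $h_p=g_p$ for a frozen view. This is at most $2\theta_p$ in absolute value. In Setting B, the objective is a sum of $K$ such forms, with $z_{ip}$ the indicator that the output equals $k$.

Take $x$ to be a large constant times $\sum_{p\in A}d_p\ge L$. Apply a union bound over the descriptions, the choices of $h_A$, and the at most $e^L$ ordered lists. By Eq. (6), except with probability $1/(4n)$,

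$$|F(h_A)-\bar F(h_A)|=O(\varepsilon V)$$

at every stage and for every $h_A$. Here $\bar F$ is the expectation computed with the description and $h_A$ held fixed. In particular, the maximizer $\tilde h_A$ satisfies

$$\bar F(h_A^*)-\bar F(\tilde h_A)\le O(\varepsilon V).\tag{8}$$

Suppose now that the run fails at some stage. All heads frozen before that stage are good. We show that the left side of Eq. (8) is $\Omega(V)$, which is a contradiction for large $\lambda$.

*Step 3: Setting A.* By Eqs. (6) and (7), $\bar F(h_A)=\Phi(h_A)+O(\varepsilon V)$, where $\Phi$ is the sum of $\theta_p\theta_qr(h_p)r(h_q)/R_i$ over the terms. We have $r(h_p^*)=\rho_p\ge\theta_p/2$ for unfrozen views and $r(g_q)\ge\theta_q/4$ for frozen ones. Hence $\Phi(h_A^*)\ge W/8$.

Failure means that $|r(\tilde h_p)|<\rho_p/2$ for all $p\in A$. Every term involves a view of $A$, so $\Phi(\tilde h_A)\le\Phi(h_A^*)/2$. The difference is at least $W/16\ge V/1280$.

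*Step 4: Setting B.* Consider a term with $p\in A$ and $Y_i=y$. Up to a rounding error $O(\varepsilon)$, its expected agreement is $\langle M_{h_p}(y),M_{h_q}(y)\rangle$. Define its ideal value $\nu$ to be 1 if $q\in A$, and $M_{g_q}(y,y)$ if $q$ is frozen.

If $q\in A$, the inner product is at most the largest entry of either row. If $q$ is frozen, it is at most

$$M_{h_p}(y,y)\,\nu+(1-M_{h_p}(y,y))\,\tau\le\nu-\tfrac12(1-M_{h_p}(y,y)).$$

So the inner product never exceeds $\nu$. It is at most $\nu-\tau/2$ whenever all entries of $M_{h_p}(y)$ are below $1-\tau$. For $h_A^*$ it is at least $\nu-2K\eta_K$.

By (P), failure means that every $p\in A$ has a row $y(p)$ of $M_{\tilde h_p}$ with all entries below $1-\tau$. Each term involves at most two views of $A$. Thus, up to $O(\varepsilon V)$, the left side of Eq. (8) is at least

$$\frac\tau4\sum_{p\in A}D_{p,y(p)}-2K\eta_KW\ge\frac{\tau V}{160K}-8K\eta_KV\ge\frac{\tau V}{320K}.$$

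Adding the three failure probabilities proves the lemma. ∎

We call the plan given by Lemma A.4 the *good plan*.

### A.2. Proof of Theorem 3.2

Condition on the folds and on everything in folds 0–3, and assume the event of Lemma A.4. Fix $p\in T$. For each plan, let $\alpha=\sum_ib_iY_i/\|b\|_2$, with $\alpha=0$ if $b=0$.

*The good plan has $\alpha=\Omega(\sqrt{N_p})$.* Condition also on the fold-4 labels. For the good plan and small $\varepsilon$,

$$\theta_q/5\le Y_i\,\mathbb E[u_{g_q}(X_i^q)]\le2\theta_q.$$

By Eq. (5) and part 2 of Lemma A.2,

$$\sum_iY_i\,\mathbb Eb_i\ge\frac{N_p}{100},\qquad\|\mathbb Eb\|_2^2\le16N_p.$$

Write $b-\mathbb Eb=\Gamma\xi$, where $\xi$ collects the outputs $g_q(X_i^q)$ minus their conditional means. The rows of $\Gamma$ have disjoint supports, and row $i$ has squared norm $o_{ip}/R_i^2\le\min\{1,4w_{ip}\}$. So $\Gamma^\top\Gamma$ has operator norm at most 1, and its trace and squared Frobenius norm are at most $4N_p$.

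Hoeffding's inequality gives $\sum_ib_iY_i\ge N_p/200$, and the Hanson–Wright inequality gives $\|b\|_2^2=O(N_p)$. Both hold except with probability $e^{-\Omega(N_p)}$. Hence $\alpha^*:=\max_{\text{plans}}|\alpha|=\Omega(\sqrt{N_p})$.

*Every score is close to $r(h)\alpha$.* Condition on everything except the fold-4 entries of view $p$. This fixes $b$ for every plan. For $b\ne0$, the score in Eq. (3) equals

$$r(h)\alpha+\frac{\sum_ib_i\big(h(X_i^p)-\mathbb E[h\mid Y_i]\big)}{\|b\|_2}+(\mathbb Eh-\bar h)\frac{\sum_ib_i}{\|b\|_2}.$$

There are $e^{O(d_p)}$ pairs of a plan and a head. By Hoeffding's inequality, the second term is $O(\sqrt{d_p})$ for all of them, except with probability $e^{-2L}$. The third term is $O(\sqrt{d_p/n_p})\cdot\sqrt{n_p}=O(\sqrt{d_p})$ by part 1 of Lemma A.2.

The class is closed under negation, so the largest score is at least $\rho_p\alpha^*-O(\sqrt{d_p})$. It is also at most $|r(\hat h_p)|\alpha^*+O(\sqrt{d_p})$. Therefore

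$$\operatorname{err}_p(\hat h_p)-\operatorname{opt}_p=\frac{\rho_p-|r(\hat h_p)|}2=O\Big(\sqrt{\frac{d_p}{N_p}}\Big).$$

Summed over $p\in T$, the new failure probabilities are at most $1/(4n)$. ∎

### A.3. Proof of Theorem 3.3

Condition on the folds and on everything in folds 0–3, and assume the event of Lemma A.4. Fix $p\in T$. For a plan with $I\ne\emptyset$, let $\bar M(y,k)$ be the average over $i\in I$ of $\Pr[\ell_i=k\mid Y_i=y]$. By conditional independence, the expected fraction of $i\in I$ with $h(X_i^p)=\ell_i$ is

$$\frac1K\sum_y\langle\bar M(y),M_h(y)\rangle.\tag{9}$$

By Hoeffding's inequality, the observed fraction is within $\tau/2$ of Eq. (9) for all heads and all plans with $|I|\ge N_p/20$, except with probability $e^{-2L}$.

*The selected plan supplies accurate labels.* The good plan has $|I|\ge N_p/10$. Its observed agreement with $h_p^*$ is at least $1-\tau-\eta_K-\tau/2\ge1-2\tau$, so its score is at least $\tau N_p/5$. Every score is at most $4\tau|I|$. The selected plan therefore has $|I|\ge N_p/20$, and its observed agreement with $\hat h_p$ is at least $1-4\tau$.

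Thus Eq. (9) is at least $1-5\tau$ for the selected pair. Each of its $K$ inner products is at least $1-5K\tau=1-1/(4K)$. Two probability vectors with such an inner product each have an entry of at least $1-1/(4K)$, and these entries are in the same position. By (P), there is a renaming $\pi$ with

$$\bar M(y,\pi(y))\ge3/4\qquad\text{for all }y.\tag{10}$$

*Accurate labels give the fast rate.* Consider any plan with $|I|\ge N_p/20$ that satisfies Eq. (10) for some $\pi$. This family of plans does not depend on the data in fold 4. Put $e(h)=\Pr[h(X^p)\ne\pi(Y)]$ and

$$\Delta(h)=\frac1{|I|}\sum_{i\in I}\big(\mathbf 1\{\pi(Y_i)=\ell_i\}-\mathbf 1\{h(X_i^p)=\ell_i\}\big).$$

Conditional independence and Eq. (10) give $e(h)/2\le\mathbb E\Delta(h)\le e(h)$. The summands are independent, bounded by 1, and have second moment at most $e(h)$. By Bernstein's inequality, except with probability $e^{-2L}$,

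$$|\Delta(h)-\mathbb E\Delta(h)|\le e(h)/4+O(d_p/N_p)$$

for all such plans and all heads.

For the selected plan, $\hat h_p$ minimizes $\Delta$ over the retained heads, and these include $\pi\circ h_p^*$. Hence $e(\hat h_p)/4\le5\operatorname{opt}_p/4+O(d_p/N_p)$. A union bound over $p\in T$ completes the proof. ∎

### A.4. Proof of Theorem 3.4

Let $c_0=1/32$ in Setting A and $c_0=1/(4\log K)$ in Setting B. Run the deletion procedure for the $c_0$-core, but stop just before $p$ would be deleted. Let $q_1,\dots,q_k$ be the deleted views in order, and let $T\ni p$ be the remaining set. Put $N=N_p(T)$ and $J=J_p\ge d_p$. Then

$$T=T_{c_0}\qquad\text{or}\qquad\rho_p^2N<c_0d_p.\tag{11}$$

**The distributions.** Draw the parameters $\sigma_1,\dots,\sigma_m$ independently and uniformly. It suffices to bound the error averaged over this draw.

For $q\ne p$, let $Y_i^q$ equal $Y_i$ with probability $\rho_q$, and be uniform otherwise. Draw $X_i^q$ uniformly from $\{x:h_{\sigma_q}(x)=Y_i^q\}$.

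For the target view, draw $X^p=(v,t)$, where $v\in\{0,e_1,\dots,e_J\}$ is independent of $Y$.

- In Setting A, let $\gamma=\min\{\rho_p,\sqrt{J/(24N)}\}$. Take $v=0$ with probability $1/2$ and $v=e_j$ with probability $1/(2J)$. Draw $t$ so that $h_{\sigma_p}(X^p)$ is a symmetrically corrupted copy of $Y$. Its correlation with $Y$ is $2\rho_p-\gamma\in[\gamma,1]$ if $v=0$, and $\gamma$ otherwise.
- In Setting B, let $\beta=\min\{1/2,J/(2N)\}$. Take $v=e_j$ with probability $\beta/J$, and $v=0$ otherwise. Choose $t$ so that $h_{\sigma_p}(X^p)=Y$.

In every view, $h_{\sigma_q}$ is optimal among all functions, and the quality is as required. No marginal law depends on the parameters, so knowing the marginals does not help.

We need one estimate in Setting A. Let $\mu_i$ be the conditional mean of $Y_i\in\{\pm1\}$ given the entries and parameters of a set $U$ of views. Given its parameter, view $q$ is a symmetric binary channel with correlation at most $2\rho_q$. So it carries at most $4\rho_q^2$ nats about $Y_i$. Mutual information is subadditive for conditionally independent observations, and Pinsker's inequality bounds it below by $\mathbb E\mu_i^2/2$. Therefore, for all parameter values,

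$$\mathbb E\mu_i^2\le8\min\Big\{1,\sum_{q\in S_i\cap U}\rho_q^2\Big\}.\tag{12}$$

**Deleted views look like noise.** Let $Q_j$ be the joint law of $\sigma_p$ and the data after the entries of $q_1,\dots,q_j$ are replaced by independent uniform points. We compare $Q_{j-1}$ with $Q_j$. Put $q=q_j$, and let $U$ be the set of views left after its deletion. Then $\rho_q^2N_q(U)<c_0d_q$.

Let $\mathcal G$ denote the entries and parameters of the views in $U$. Under $Q_{j-1}$ and given $\mathcal G$, the density of the entries of view $q$ with respect to the uniform law is

$$2^{-J_q}\sum_\sigma\ \prod_{i:\,q\in S_i}K\Pr[Y_i^q=h_\sigma(x_i)\mid\mathcal G].$$

For $\sigma\ne\sigma'$ and uniform $x$, the pair $(h_\sigma(x),h_{\sigma'}(x))$ is uniform on $\mathbb Z_K^2$, because $\sigma-\sigma'$ has a coordinate equal to $\pm1$. So the cross terms in the second moment of this density equal one. The conditional $\chi^2$-divergence from the uniform law is therefore at most

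$$2^{-J_q}\prod_{i:\,q\in S_i}\Big(K\sum_y\Pr[Y_i^q=y\mid\mathcal G]^2\Big).$$

In Setting A, the factors are $1+\rho_q^2\mu_i^2$, and they are independent given the parameters. By Eq. (12), the mean of their product is at most $e^{8\rho_q^2N_q(U)}\le e^{d_q/4}$.

In Setting B, each factor is at most $K$. It equals 1 unless $\rho_q=1$ and the sample contains a view of $U$ with quality 1. So the product is at most $K^{\rho_q^2N_q(U)}\le e^{d_q/4}$.

Since $2^{-J_q}\le2e^{-d_q}$, we obtain $\operatorname{TV}(Q_{j-1},Q_j)\le e^{-3d_q/8}$. Summing over $j$,

$$\operatorname{TV}(Q_0,Q_k)\le me^{-3L/8}\le1/8.\tag{13}$$

**The remaining views supply few labels.** Work under $Q_k$, and reveal all parameters other than $\sigma_p$. Compare two values of $\sigma_p$ that differ only in bit $j$.

In Setting A, only the law of $t$ given $v=e_j$ and the other views changes. In $\pm1$ notation, its mean changes between $\gamma\mu_i$ and $-\gamma\mu_i$, where now $U=T\setminus\{p\}$. For $|x|\le1/2$, the relative entropy between signs with means $x$ and $-x$ is at most $3x^2$. By Eq. (12), the total relative entropy is at most $12\gamma^2N/J\le1/2$.

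In Setting B, the two laws can be coupled to agree unless $v=e_j$ in one of the $N$ samples that $p$ shares with a view of $T$ of quality 1. This has probability at most $N\beta/J\le1/2$.

In both settings the total variation distance is at most $1/2$. So any estimate of bit $j$ is wrong with probability at least $1/4$ under $Q_k$. By Eq. (13), the expected fraction $\phi$ of wrong bits under the true law $Q_0$ is at least $1/8$, for every estimator of $\sigma_p$.

**From bits to clustering error.** In Setting A, use $\pm1$ notation, so that $h_{\sigma_p}(v,t)=s_vt$ with $s_0=1$. Put

$$\hat s_v=\tfrac12\big(\hat h_p(v,1)-\hat h_p(v,-1)\big)\in\{-1,0,1\}.$$

Negating $\hat h_p$ if necessary, assume $\hat s_0\ge0$. Then

$$r(\hat h_p)=\frac{2\rho_p-\gamma}2\,\hat s_0+\frac\gamma{2J}\sum_j\hat s_{e_j}s_{e_j}.$$

It follows that $\rho_p+r(\hat h_p)\ge\gamma/2$. Also, $\rho_p-r(\hat h_p)$ is at least $\gamma/2$ times the fraction of $j$ with $\hat s_{e_j}\ne s_{e_j}$. The excess error is $(\rho_p-|r(\hat h_p)|)/2$, so its expectation is at least $\gamma\phi/4\ge\gamma/32$.

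In Setting B, estimate bit $j$ as 0 exactly when $\hat h_p(e_j,0)=\hat h_p(0,0)$. Apply the optimal renaming to $\hat h_p$. Either it errs at $(0,0)$, a point of mass at least $\beta/K$, or it errs at $(e_j,0)$ for every wrongly estimated bit $j$. Each of these points has mass $\beta/(JK)$. The expected error is therefore at least $\beta\phi/K\ge\beta/(8K)$.

Finally, consider the two cases of Eq. (11). In the first, $N=N_p(T_{c_0})$. In the second, $\gamma=\rho_p$ in Setting A and $\beta=1/2$ in Setting B. Either way, the claimed bounds follow for a sufficiently small $c\le c_0$, since $N_p(T_c)\ge N_p(T_{c_0})$. ∎
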